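\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rmin}{\mathfrak{R}^{*}}
\newcommand{\Rkrr}{\mathfrak{R}^{\mathrm{KRR}}}

\title{Exact Learning Rates for Kernel Ridge Regression from Dyadic Capacities, with a Threshold at Sobolev Order $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax risk of regression in the Hilbert scales of a stationary kernel with polynomial Fourier decay, and we show that kernel ridge regression attains it. The formula involves only the masses and capacities of dyadic cubes. It is uniform in the sample size, the noise level and the source condition, and it needs no embedding into $L^\infty$. The design is only required not to concentrate near algebraic sets. For Mat\'ern kernels we find exactly when this requirement can be dropped: given a constant multiple of the data, ridge regression comes within a factor $n^{o(1)}$ of the minimax risk under every design if and only if the Sobolev order is at most $3/2$.
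\end{abstract}

\section{Introduction}
We study the regression model
\begin{equation}
Y=f^*(X)+\epsilon,
\end{equation}
where $X$ has law $\nu$, the \emph{design}, and we observe $n$ independent copies $D=\{(X_i,Y_i)\}_{i\le n}$. Given a kernel $K$ with reproducing kernel Hilbert space $\HK$, kernel ridge regression (KRR) returns
\begin{equation}\label{eq:krr}
f_{D,\lambda}=\arg\min_{f\in\HK}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\|f\|_K^2 .
\end{equation}
Its risk is $\E\|f_{D,\lambda}-f^*\|^2_{L^2(\nu)}$.

We are interested in targets that belong to a Hilbert scale $\mathcal H^\phi$ larger than $\HK$. Talwai and Simchi-Levi \cite{TS} proposed to read the learning rate from the Fourier decay of $K$ and the small ball probabilities of $\nu$. Their main theorem treats scales of bounded functions. It assumes an exact growth rate for the Christoffel function of the Mercer basis, together with a Fourier capacity condition that ties this rate to an $L^\infty$ embedding. Its upper and lower bounds differ by an arbitrarily small power. Later work \cite{ZLL,WW} proves optimality for some unbounded targets, but only for those smooth enough that the eigenvalues alone determine the rate.

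Here we obtain the exact order of the risk, however rough the scale. To each dyadic cube $Q$ attach the ratio $t(Q)$ of its mass to its kernel capacity. Let $M(\lambda)$ count the cubes with $t(Q)>\lambda$, and let $\rho_n$ be the largest ratio among cubes whose triple has mass at most $1/n$. For noise variance $\sigma^2$ and the ball of radius $R$ in $\mathcal H^\phi$, we prove that the minimax risk and the risk of tuned KRR both have order
\begin{equation}\label{eq:formula}
\mathcal E_n=\inf_{\lambda\ge\rho_n}\Big\{R^2\phi(\lambda)+\frac{\sigma^2M(\lambda)}{n}\Big\}.
\end{equation}
The constants do not depend on $n$, $\sigma$, $R$ or $\phi$. The design may be singular or have a vanishing density, provided it is \emph{diffuse} in the sense of Assumption \ref{a:diffuse}.

We then consider arbitrary designs. For Mat\'ern kernels of Sobolev order $m<3/2$ we characterize the minimax risk of every design, and show that KRR loses at most one logarithm. At $m=3/2$ it loses at most $n^{o(1)}$. For every $m>3/2$ we construct a design under which it loses a power of $n$.

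\section{Preliminaries}
Throughout, $\nu$ is a Borel probability measure on $\X=[0,1)^d$ with support $S$. Other bounded domains reduce to this one by an affine change of variables. The kernel is $K(x,y)=\kappa(x-y)$, where $\kappa$ is real, even, continuous and integrable on $\R^d$, with positive Fourier transform $\mathcal F\kappa$. Thus $\|f\|_K^2$ is a constant multiple of $\int|\mathcal Ff|^2/\mathcal F\kappa$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

\subsection{Hilbert Scales}
Let $\mu_1\ge\mu_2\ge\cdots>0$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of the operator $T_\nu f=\int K(\cdot,y)f(y)\,d\nu(y)$. Our spaces $\HK$ contain $C_c^\infty(\R^d)$, so $(e_i)$ is a basis of $L^2(\nu)$. We identify $e_i$ with $\mu_i^{-1}T_\nu e_i\in\HK$; then $(\sqrt{\mu_i}\,e_i)$ is orthonormal in $\HK$. Put
\[
N(\lambda)=\#\{i:\mu_i>\lambda\},\qquad \mathcal N(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda}.
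\]

\begin{definition}
An \emph{index function} is a map $\phi:(0,\infty)\to(0,\infty)$ such that $\phi(0+)=0$ and both $\phi(t)$ and $t/\phi(t)$ are nondecreasing. The Hilbert scale $\mathcal H^\phi$ consists of the $f\in L^2(\nu)$ with $\|f\|_\phi^2=\sum_i\langle f,e_i\rangle_\nu^2/\phi(\mu_i)<\infty$.
\end{definition}

Let $\Pi_\lambda$ be the projection onto $\operatorname{span}\{e_i:\mu_i>\lambda\}$. Since $\min(1,\lambda/\mu)\le\phi(\lambda)/\phi(\mu)\le\max(1,\lambda/\mu)$, comparing coefficients gives, for $f\in\mathcal H^\phi$, $g\in\HK$ and $\lambda>0$,
\begin{align}
\|f-\Pi_\lambda f\|_\nu^2+\lambda\|\Pi_\lambda f\|_K^2&\le\phi(\lambda)\|f\|_\phi^2,\label{eq:direct}\\
\phi(\lambda)\|g\|_\phi^2&\le\|g\|_\nu^2+\lambda\|g\|_K^2.\label{eq:inverse}
\end{align}

\subsection{Dyadic Capacities}
\begin{definition}
A function $w:[1,\infty)\to(0,\infty)$ with $w(1)=1$ is a \emph{Fourier profile} of $K$ if there are $A_K\ge1$ and $d/2<m\le\bar m<\infty$ such that, for all $\xi\in\R^d$ and $u,s\ge1$,
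\[
A_K^{-1}\le\frac{\mathcal F\kappa(\xi)}{w(\max(1,|\xi|))}\le A_K,\qquad
A_K^{-1}u^{-2\bar m}\le\frac{w(us)}{w(s)}\le A_Ku^{-2m}.
\]
We call $K$ a \emph{Mat\'ern kernel of order $m$} if $w(s)=s^{-2m}$ and $\bar m=m$. In that case $\HK$ is the Sobolev space $H^m(\R^d)$, with an equivalent norm.
\end{definition}

Let $\Q_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $\X$, and let $\Q=\bigcup_{j\ge0}\Q_j$. We write $h(Q)$ for the side of $Q$ and $aQ$ for its concentric dilate. Let $r_j$ be proportional to $\sum_{i\ge j}2^{id}w(2^i)$, with $r_0=1$. This sequence decreases and satisfies $r_j\asymp2^{jd}w(2^j)$. Hence
\begin{equation}\label{eq:r}
r_{j+1}\ge c\,r_j,\qquad r_{j+i}\le C\,2^{-i(2m-d)}r_j\quad(i,j\ge0).
\end{equation}
For a Mat\'ern kernel, $r_j=2^{-j(2m-d)}$. Set $r(Q)=r_j$ for $Q\in\Q_j$. By Lemma \ref{l:osc}, $1/r(Q)$ is comparable to the capacity
\[
\operatorname{cap}(Q)=\inf\{\|f\|_K^2: f=1\text{ on }Q,\ f=0\text{ outside }3Q\}.
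\]

\begin{definition}
The \emph{isocapacitary ratio} of $Q\in\Q$ is $t(Q)=\nu(Q)r(Q)$. We put
\[
M(\lambda)=\#\{Q:t(Q)>\lambda\},\qquad
\rho_n=\sup\{t(Q):\nu(3Q)\le1/n\},\qquad
\Psi(u)=\sup_Q\,e^{-u\nu(3Q)}t(Q).
\]
\end{definition}
The count $M$ measures the cost of the noise. The quantity $\rho_n$ measures how much signal can hide in a region that the sample misses. Its smoothed version $\Psi$ is needed for irregular designs.

\begin{remark}[Notation]
Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $d,m,\bar m,A_K$ and the parameter $\eta$ below. Distances between points of $\X$ use the maximum norm. A \emph{polynomial} always has degree at most $k=\max(1,\lfloor\bar m\rfloor)$. We write $K_x=K(x,\cdot)$ and
\[
\omega_Q(f)=\inf_{P\text{ polynomial}}\ \sup_{11Q}|f-P|.
\]
We fix a smooth function equal to $1$ on $\X$ and supported in the interior of $3\X$, and let $\chi_Q$ be its copy rescaled to $Q$.
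\end{remark}

\subsection{Assumptions}
\begin{assumption}\label{a:kernel}
$K$ has a Fourier profile $w$.
\end{assumption}
\begin{assumption}\label{a:source}
$\|f^*\|_\phi\le R$ for an index function $\phi$.
\end{assumption}
\begin{assumption}\label{a:noise}
$\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]\le\sigma^2$, where $\sigma\ge0$.
\end{assumption}
\begin{assumption}\label{a:diffuse}
$\nu$ is \emph{diffuse}: there is $\eta\in(0,1]$ such that every $Q\in\Q$ with $\nu(3Q)>0$ satisfies $\operatorname{diam}(S\cap5Q)\ge\eta\,h(Q)$ and
\[
\nu\Big\{x\in5Q:\ |P(x)|\ge\eta\sup_{S\cap5Q}|P|\Big\}\ge\eta\,\nu(3Q)\quad\text{for every polynomial }P.
\]
\end{assumption}

Assumption \ref{a:kernel} is a quantitative form of the dilation condition in \cite{TS}. Assumption \ref{a:source} lets $\phi$ tend to zero arbitrarily slowly, so $f^*$ may be unbounded. Assumption \ref{a:diffuse} does not refer to the Mercer decomposition. It is modelled on the decaying measures of \cite{KLW} and on the sets preserving Markov's inequality of \cite{JW}. The next lemma shows that it allows multifractal designs and densities with zeros of infinite order.

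\begin{lemma}\label{l:examples}
Let $K$ be a Mat\'ern kernel of order $m$. Each design below is diffuse and has $M(\lambda)\asymp\lambda^{-p}$ as $\lambda\to0$. Constants may depend on the design.
\begin{enumerate}
\item[(i)] Each dyadic cube divides its mass among its children in fixed proportions $q_1,\dots,q_{2^d}>0$. Then $p$ solves $\sum_i(q_i2^{d-2m})^p=1$, and $\rho_n\asymp n^{-1-(2m-d)/\bar d}$ with $\bar d=\log_2(1/\min_iq_i)$.
\item[(ii)] The density is comparable to $|x|^a$ with $a\ge0$. Then $p=d/(2m)$, and $\rho_n$ is as in (i) with $\bar d=d+a$.
\item[(iii)] $d=1$ and the density is proportional to $e^{-1/x}$. Then $p=1/(2m)$ and $\rho_n\asymp n^{-1}(\log n)^{2-4m}$.
\end{enumerate}
\end{lemma}

\subsubsection{Moving Past Diffuseness}
Our analysis of KRR rests on the following local property.

\begin{definition}
The pair $(K,\nu)$ has the \emph{sampling property} with parameters $\eta\in(0,1]$, $J$ and $C_S$ if the following holds. Each $Q\in\Q$ with $\nu(3Q)>0$ has Borel sets $A_{Q,1},\dots,A_{Q,J}\subset S\cap5Q$, each of mass at least $\eta\,\nu(3Q)$. Each $f\in\HK$ has numbers $a_Q(f)\ge0$ with $\sum_Qa_Q(f)\le C_S\|f\|_K^2$ such that, for all choices of $x_i\in A_{Q,i}$,
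\begin{equation}\label{eq:S}
\sup_{S\cap5Q}f^2\le C_S\sum_{i=1}^Jf(x_i)^2+r(Q)\,a_Q(f).
\end{equation}
\end{definition}

\begin{lemma}\label{l:sampling}
(a) Assumptions \ref{a:kernel} and \ref{a:diffuse} imply the sampling property.
(b) If $K$ is a Mat\'ern kernel of order $m<3/2$, then the sampling property holds for every design, with $\eta=J=1$ and with $C_S$ independent of $\nu$.
\end{lemma}

Part (b) uses a theorem of Bourdaud and Meyer \cite{BM} (see also \cite{Osw}): for $0<m<3/2$ and real $f\in H^m(\R^d)$,
\begin{equation}\label{eq:BM}
\big\||f|\big\|_{H^m}\le C_{d,m}\|f\|_{H^m}.
\end{equation}
This inequality serves as a weak substitute for the Markov property of the Dirichlet forms considered in \cite{TS}.

\subsubsection{Related Work}
Suppose that $\mu_i\asymp i^{-1/p}$ and $\phi(t)=t^\beta$. Let $\alpha_0$ be the infimum of the $\alpha$ for which the scale with index function $t^\alpha$ embeds in $L^\infty$. The rate $n^{-\beta/(\beta+p)}$ was shown to be optimal for $\beta+p>1$ by Lin et al.\ \cite{LRRC}, for $\beta>\alpha_0$ by Fischer and Steinwart \cite{FS}, and for $\beta+p>\alpha_0$ by Zhang, Li and Lin \cite{ZLL}. Wang and Wang \cite{WW} treat the last range with general source conditions, up to logarithms. For $\beta+p\le\alpha_0$, the upper bound in \cite{ZLL} is $n^{-\beta/\alpha}$ for every $\alpha>\alpha_0$, with no matching lower bound. These papers allow general bounded kernels. We restrict the kernel as in \cite{TS}, and obtain matching bounds for each individual design in all regimes.

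Sanz-Alonso \cite{SA} gives constant-factor risk formulas for Mat\'ern regression with deterministic quasi-uniform designs. Pathak, Wainwright and Xiao \cite{PWX} express minimax risks over ellipsoids through an optimization over prior covariances, whose objective is an expectation over the random design. In contrast, \eqref{eq:formula} is explicit and is attained by ordinary KRR.

Several of our tools are borrowed. The isocapacitary point of view comes from \cite{TS}, and $\rho_n$ plays the role of $\psi^{-1}(1/n)$ for the profile $\psi$ there. Estimating eigenvalues by adaptive dyadic partitions is the method of Birman and Solomyak \cite{BS}, developed for general measures in \cite{KN}. Inequality \eqref{eq:S} is a local sampling inequality in the spirit of \cite{NWW}. Treating the holes of a random sample locally to avoid logarithms appears in \cite{KS}. Lemma \ref{l:empty} extends the leave-one-out argument of \cite{MR} by filling a hole with many extra points.

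\subsection{Results}
Let $\Rmin_n$ be the minimax value of $\E\|\hat f-f^*\|_\nu^2$ over all laws with design $\nu$ that satisfy Assumptions \ref{a:source} and \ref{a:noise}. Estimators may depend on $\nu$. Let $\Rkrr_n\ge\Rmin_n$ be the infimum, over deterministic $\lambda>0$, of the worst-case risk of $f_{D,\lambda}$ over the same laws.

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:kernel}--\ref{a:diffuse}, for all $n\ge1$ and $\rho_n\le\lambda<1$,
\[
\E\|f_{D,\lambda}-f^*\|_\nu^2\le C\Big(R^2\phi(\lambda)+\frac{\sigma^2M(\lambda)}n\Big).
\]
Moreover $\Rkrr_n\le C\mathcal E_n$, with $\mathcal E_n$ as in \eqref{eq:formula}.
\end{theorem}

The theorem follows from an oracle inequality that holds for every square-integrable target.

\begin{lemma}\label{l:oracle}
Suppose Assumptions \ref{a:kernel} and \ref{a:noise} and the sampling property hold. If $\Psi(\eta n/40)\le C_1\lambda$, then for every $f^*\in L^2(\nu)$,
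\[
\E\|f_{D,\lambda}-f^*\|_\nu^2\le C\mathcal B,\qquad
\mathcal B=\min_{g\in\HK}\big\{\|f^*-g\|_\nu^2+\lambda\|g\|_K^2\big\}+\frac{\sigma^2\mathcal N(\lambda)}n .
\]
Here $C$ may also depend on $C_1$, $J$ and $C_S$. The bound remains true when $\HK$ is replaced by a closed subspace in \eqref{eq:krr}, in the minimum, and in the definition of $\mathcal N$.
\end{lemma}

No estimator does better than Theorem \ref{t:upper}.

\begin{theorem}\label{t:lower}
Under Assumptions \ref{a:kernel} and \ref{a:diffuse}, $\Rmin_n\ge c\,\mathcal E_n$ for all $n\ge2$, $\sigma\ge0$, $R>0$ and all index functions $\phi$. Hence $\Rmin_n\asymp\Rkrr_n\asymp\mathcal E_n$.
\end{theorem}

In particular, the noiseless minimax risk has order $R^2\phi(\rho_n)$. For the designs of Lemma \ref{l:examples}, with $\phi(t)=t^\beta$ and $R=\sigma=1$, the exact order is $n^{-\beta/(\beta+p)}+\rho_n^\beta$. In case (iii) with $\beta<1-p$, this is $n^{-\beta}(\log n)^{-\beta(4m-2)}$.

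The main theorem of \cite{TS} concerns bounded scales and absolutely continuous designs. There diffuseness is unnecessary. Our spectral estimates and a standard concentration argument close the gap between the upper and lower rates, without the Christoffel and Fourier capacity conditions.

\begin{corollary}\label{c:bounded}
Let Assumption \ref{a:kernel} hold, let $\nu$ be absolutely continuous, and suppose $\sum_i\phi(\mu_i)e_i^2\in L^\infty(\nu)$. For fixed $R,\sigma>0$ and $n\to\infty$, with constants independent of $n$,
\[
\Rmin_n\asymp\Rkrr_n\asymp\min_{j\ge0}\big\{\phi(w(2^j))+2^{jd}/n\big\}.
\]
\end{corollary}

We now allow arbitrary designs and unbounded targets together.

\begin{theorem}\label{t:all}
Let $K$ be a Mat\'ern kernel of order $m\in(d/2,3/2]$, and let $R=\sigma=1$. Suppose that $\phi(ut)\le A_\phi u^\beta\phi(t)$ for all $0<u\le1$ and $t>0$, for some $A_\phi$ and $\beta\in(0,1]$. Put
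\[
\mathcal G(u)=\inf_{\lambda\ge\Psi(u)}\{\phi(\lambda)+N(\lambda)/u\}.
\]
For every design $\nu$ and all $n\ge2$ we have $\Rmin_n\ge c\,\mathcal G(2n/\beta)$, and
\begin{enumerate}
\item[(a)] if $m<3/2$, then $\Rmin_n\le C\mathcal G(n/40)$ and $\Rkrr_n\le C\mathcal G(n/40)\log n$;
\item[(b)] if $m=3/2$, then $\Rkrr_n\le C_\delta\,n^\delta\mathcal G(n/40)$ for every $\delta>0$.
\end{enumerate}
The constants depend on $K$ and $\phi$ but not on $\nu$. In particular, $\Rkrr_n\le n^{o(1)}\Rmin_{\lfloor\beta n/80\rfloor}$ uniformly over all designs.
\end{theorem}

The extra condition on $\phi$ follows from the $\Delta_2$ condition of \cite{TS}. The restriction on $m$ cannot be relaxed in any dimension.

\begin{theorem}\label{t:fail}
Let $K$ be a Mat\'ern kernel of order $m>\max(d/2,3/2)$, and let $R=\sigma=1$. Put $p=d/(2m)$, let $\phi(t)=t^\beta$ with $0<\beta<1-p$, and set $s=\beta/(\beta+p)$. There are a design $\nu$, a number $\delta>0$ and a sequence $n\to\infty$ along which
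\[
\Rmin_{\lceil n/\log n\rceil}\le n^{-s+o(1)}\qquad\text{and}\qquad\Rkrr_n\ge n^{-s+\delta}.
\]
\end{theorem}

For example, the Laplace kernel $e^{-|x-y|}$ has order $(d+1)/2$. It is nearly optimal under every design exactly when $d\le2$.

\section{Conclusion}
For diffuse designs, the ratios of mass to capacity of dyadic cubes determine the minimax risk, and KRR attains it. For Mat\'ern kernels, near-optimality extends to all designs exactly up to order $3/2$. Our bounds are in expectation and assume only a finite noise variance; we do not claim the exponential confidence levels that \cite{TS} obtains for bounded targets. As there, the choice of $\lambda$ depends on the design and the source condition. We leave open the exact loss of KRR in Theorem \ref{t:all}, and a geometric formula for the minimax risk of non-diffuse designs when $m\ge3/2$.

\appendix

\section{Proofs of Lemma \ref{l:examples} and Lemma \ref{l:sampling}}
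The auxiliary results of Appendix \ref{s:aux} are used throughout and do not depend on the other appendices.

\begin{proof}[Proof of Lemma \ref{l:examples}]
In all three cases $S=[0,1]^d$. Each $Q\in\Q_j$ has a cube $Q'\in\Q_j$ inside $5Q$ whose descendants $i$ levels down all have mass at least $c_i\nu(3Q)$, with $c_i>0$ independent of $Q$. In (i) and (ii), take the heaviest cube in $3Q$. In (iii), take the rightmost cube in $5Q$ and use monotonicity of the density. By equivalence of norms on polynomials, any $P$ satisfies $|P|\ge c\sup_{5Q}|P|$ on some descendant of $Q'$ of bounded depth. So $\nu$ is diffuse.

In (i), the maximal cubes with $t(Q)\le\lambda$ partition $\X$. They number $1+(2^d-1)M(\lambda)$ and satisfy $t(Q)\asymp\lambda$ and $\sum t(Q)^p=1$. Hence $M(\lambda)\asymp\lambda^{-p}$. In (ii) and (iii), use Lemma \ref{l:spectrum}(d).

In (i) and (ii), every $Q\in\Q_j$ has $\nu(Q)\ge c2^{-j\bar d}$. For $j\ge2$, an interior grandchild $Q$ of the lightest cube of $\Q_{j-2}$ has $\nu(3Q)\le C2^{-j\bar d}$. These two facts give the order of $\rho_n$.

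In (iii), let $n$ be large and let $Q=[x-h,x)$ have $\nu(3Q)\le1/n$. If $h\le(\log n)^{-2}$, the upper bound on $t(Q)=\nu(Q)h^{2m-1}$ is immediate. Otherwise $\nu(Q)\ge che^{-2/x}$ forces $x\le C/\log n$. Comparing $Q$ with $[x+h/2,x+h)$ then gives $\nu(Q)\le2n^{-1}e^{-ch\log^2n}$, and the upper bound follows again. For the lower bound, fix a level with $h\asymp(\log n)^{-2}$ and take the rightmost $Q$ with $\nu(3Q)\le1/n$. It lies at $x\asymp1/\log n$, where adjacent intervals have comparable masses. So $\nu(Q)\asymp1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sampling}]
(a) Consider the restrictions of polynomials to $S\cap5Q$ with the supremum norm. This space has bounded dimension, so its unit sphere has an $\eta/2$-net $P_1,\dots,P_J$ with $J\le C$. Put $A_{Q,i}=\{x\in S\cap5Q:|P_i(x)|\ge\eta\}$. These sets have the required mass. If $x_i\in A_{Q,i}$, then every polynomial satisfies $\max_i|P(x_i)|\ge\frac\eta2\sup_{S\cap5Q}|P|$. Therefore
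\[
\sup_{S\cap5Q}|f|\le\frac2\eta\max_i|f(x_i)|+\Big(1+\frac2\eta\Big)\omega_Q(f).
\]
Take $a_Q(f)=C\omega_Q(f)^2/r(Q)$ and apply Lemma \ref{l:osc}.

(b) Here $k=1$. Take $A_{Q,1}=S\cap3Q$ and $g=|f|$. If $x\in5Q$ and $y\in3Q$, then $2y-x$ lies in the closure of $11Q$. Since $g\ge0$ and second differences annihilate affine functions,
\[
g(x)\le g(x)+g(2y-x)\le2g(y)+4\omega_Q(g).
\]
Take $a_Q(f)=32\,\omega_Q(|f|)^2/r(Q)$ and apply Lemma \ref{l:osc} and \eqref{eq:BM}.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}
Fix $n$, $\lambda$ and a Borel version of $f^*$, and put $\tau=n\lambda$. We will enlarge the sample while keeping $\tau$ fixed. For a finite list of points $Z$, define
\[
G_Z=\Big(\tau+\sum_{z\in Z}K_z\otimes K_z\Big)^{-1},\qquad
\bar f_Z=G_Z\sum_{z\in Z}f^*(z)K_z,\qquad \Delta_Z=f^*-\bar f_Z,
\]
\begin{equation}\label{eq:ell}
\ell_Z(x)=\langle K_x,G_ZK_x\rangle_K=\sup_{f\ne0}\frac{f(x)^2}{\tau\|f\|_K^2+\sum_{z\in Z}f(z)^2},\qquad
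q_Z=\Delta_Z^2+\sigma^2\ell_Z .
\end{equation}
Let $X_1,X_2,\dots$ be independent with law $\nu$. A subscript $n'$ stands for the list $(X_1,\dots,X_{n'})$. Given the design points, $f_{D,\lambda}(x)$ has mean $\bar f_n(x)$ and variance at most $\sigma^2\sum_{i\le n}\langle K_x,G_nK_{X_i}\rangle_K^2\le\sigma^2\ell_n(x)$. Thus
\begin{equation}\label{eq:cond}
\E\big[(f_{D,\lambda}(x)-f^*(x))^2\mid X_1,\dots,X_n\big]\le q_n(x).
\end{equation}
For a Borel set $W$, put $\Sigma_{n'}(W)=\E\sum_{i\le n'}\one_W(X_i)\,q_{n'}(X_i)$.

\begin{lemma}\label{l:insample}
$\Sigma_{n'}(\X)\le n'\mathcal B$ for all $n'\ge n$, and $\lambda\,\E\|f_{D,\lambda}\|_K^2\le\mathcal B$.
\end{lemma}
\begin{proof}
For any $g\in\HK$, the minimizing property of $\bar f_{n'}$ gives
\[
\E\Big[\sum_{i\le n'}\Delta_{n'}(X_i)^2+\tau\|\bar f_{n'}\|_K^2\Big]\le n'\big(\|f^*-g\|_\nu^2+\lambda\|g\|_K^2\big).
\]
Let $\Gamma=\sum_{i\le n'}K_{X_i}\otimes K_{X_i}$. The map $\Gamma\mapsto\operatorname{tr}\Gamma(\Gamma+\tau)^{-1}$ is concave, so
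\[
\E\sum_{i\le n'}\ell_{n'}(X_i)=\E\operatorname{tr}(G_{n'}\Gamma)\le\sum_i\frac{n'\mu_i}{n'\mu_i+\tau}\le\frac{n'}n\,\mathcal N(\lambda).
\]
This proves the first claim. For $n'=n$, the noise contributes at most $\tau\sigma^2\E\operatorname{tr}(G_n^2\Gamma)\le\sigma^2\E\operatorname{tr}(G_n\Gamma)$ to $\tau\E\|f_{D,\lambda}\|_K^2$. The two displays then give the second claim.
\end{proof}

\begin{lemma}\label{l:add}
Let $Z'$ be obtained from $Z$ by appending a list $U$ of $L\ge1$ points. If $b\ge1$ and $\ell_Z\le b$ on $U\cup\{x\}$, then
\[
q_Z(x)\le2Lb^2\Big(q_{Z'}(x)+\sum_{z\in U}q_{Z'}(z)\Big).
\]
\end{lemma}
\begin{proof}
Subtracting the normal equations gives $\bar f_{Z'}-\bar f_Z=G_Z\sum_{z\in U}\Delta_{Z'}(z)K_z$. Since $|\langle K_x,G_ZK_z\rangle_K|\le b$, we get $\Delta_Z(x)^2\le2\Delta_{Z'}(x)^2+2Lb^2\sum_{z\in U}\Delta_{Z'}(z)^2$. Appending $U$ multiplies the denominator in \eqref{eq:ell} by at most $1+Lb\le2Lb^2$. Hence $\ell_Z(x)\le2Lb^2\ell_{Z'}(x)$.
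\end{proof}

Apply this with $x=X_{n'+1}$ and $U=(x)$. By exchangeability,
\begin{equation}\label{eq:loo}
\E\int_Wq_{n'}\one\{\ell_{n'}\le b\}\,d\nu\le\frac{4b^2}{n'+1}\,\Sigma_{n'+1}(W).
\end{equation}
The next lemma bounds the error near a hole in the sample by the training error of a larger sample. It does so with a small prefactor, although the error and the hole are dependent.

\begin{lemma}\label{l:empty}
Let $A,V\subset W$ be Borel sets with $u=n\nu(A)>0$, and let $b\ge1$. Let $\Omega$ be the event that $X_1,\dots,X_n\notin A$ and $\ell_n\le b$ on $W$. For every integer $L\ge1$,
\[
\E\Big[\one_\Omega\int_Vq_n\,d\nu\Big]\le8Lb^4\,\frac{L!}{u^L}\Big(\frac{\Sigma_{n+L+1}(W)}n+\nu(V)\,\Sigma_{n+L}(W)\Big).
\]
\end{lemma}
\begin{proof}
The random variable
\[
\Phi=\int_Vq_{n+L}\one\{\ell_{n+L}\le b\}\,d\nu+\nu(V)\sum_{i\le n+L}\one_W(X_i)\,q_{n+L}(X_i)
\]
is a symmetric function of $X_1,\dots,X_{n+L}$. Let $I=\{i\le n+L:X_i\in A\}$. The event that $X_{n+1},\dots,X_{n+L}\in A$ has probability $\nu(A)^L$ and is independent of the first $n$ points. On its intersection with $\Omega$ we have $I=\{n+1,\dots,n+L\}$. There we also have $\int_Vq_n\,d\nu\le2Lb^2\Phi$, by Lemma \ref{l:add} and $\ell_{n+L}\le\ell_n$. By symmetry,
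\[
\nu(A)^L\,\E\Big[\one_\Omega\int_Vq_n\,d\nu\Big]\le2Lb^2\,\E\big[\Phi\,\one\{I=\{n+1,\dots,n+L\}\}\big]\le2Lb^2\binom{n+L}L^{-1}\E\Phi .
\]
Now use $\binom{n+L}L\ge n^L/L!$, and bound the first term of $\E\Phi$ by \eqref{eq:loo}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:oracle}]
The hypothesis says that
\begin{equation}\label{eq:hyp}
t(Q)\le C_1\lambda\exp(\eta n\,\nu(3Q)/40)\qquad(Q\in\Q).
\end{equation}
Put $b_j=r_j/\tau$, and let $C_0\ge e^2$ be a large constant, fixed in Steps 1 and 2. We always have $\ell_n\le\kappa(0)b_0$. If $b_0<C_0$, the claim therefore follows from \eqref{eq:cond}, \eqref{eq:loo} and Lemma \ref{l:insample}. Otherwise let $j_0$ be the last level with $b_{j_0}\ge C_0$. By \eqref{eq:r},
\begin{equation}\label{eq:geom}
b_{j_0}\le CC_0,\qquad\sum_{j\le j_0+1}b_j^{-1}\le C/C_0 .
\end{equation}
Call $Q$ \emph{light} if $\nu(3Q)<1/n$. Let $F$ be the union of the cubes of $\Q_{j_0+1}$ that are not light.

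\emph{Step 1: reduction to $F$.} The set $\X\setminus F$ is covered by maximal light cubes, of levels $1\le j\le j_0+1$. Let $Q\in\Q_j$ be one of them, with parent $\hat Q$. By \eqref{eq:hyp}, $\nu(Q)\le eC_1\lambda/r_j$. The sets $A_{\hat Q,i}$ have mass at least $\eta/n$. Averaging \eqref{eq:S} over them gives, for $f\in\HK$,
\[
\int_Qf^2d\nu\le\nu(Q)\Big(Cn\int_{5\hat Q}f^2d\nu+r_{j-1}a_{\hat Q}(f)\Big)\le\frac C{b_j}\int_{5\hat Q}f^2d\nu+C\lambda\,a_{\hat Q}(f),
\]
with $C$ independent of $C_0$. At each level the sets $5\hat Q$ have bounded overlap. Sum over $Q$ and use \eqref{eq:geom}. For large $C_0$ the integral terms total at most $\frac12\|f\|_\nu^2$, so
\begin{equation}\label{eq:hardy}
\|f\|_\nu^2\le2\int_Ff^2d\nu+C\lambda\|f\|_K^2\qquad(f\in\HK).
\end{equation}

\emph{Step 2: cubes that meet $F$ are heavy.} Let $Q\in\Q_j$ meet $F$, where $j\le j_0$. Then some child $Q'$ of $Q$ is not light. So there is $P\in\Q_{j+1}$ with $P\subset3Q'$ and $\nu(P)\ge3^{-d}/n$. We have $3P\subset5Q'\subset3Q$. Applying \eqref{eq:hyp} to $P$ gives $b_j\le C_2\exp(\eta n\nu(3Q)/40)$, with $C_2$ independent of $C_0$. Taking $C_0\ge C_2^2$, we obtain
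\begin{equation}\label{eq:heavy}
n\,\nu(A_{Q,i})\ge\eta n\,\nu(3Q)\ge20\log b_j .
\end{equation}

\emph{Step 3: the error on $F$.} Call a cube as in Step 2 \emph{covered} if each $A_{Q,i}$ contains one of $X_1,\dots,X_n$. Declare $\X$ itself covered in all cases. If $Q\in\Q_j$ is covered, then $\ell_n\le Cb_j$ on $S\cap5Q$, by \eqref{eq:S} and \eqref{eq:ell}. By \eqref{eq:loo} and \eqref{eq:geom}, the covered cubes of level $j_0$ contribute at most $C\mathcal B$ to $\E\int_Fq_n\,d\nu$.

Every other point of $F$ lies in an uncovered cube $Q\in\Q_j$, $1\le j\le j_0$, whose parent is covered. For such a cube, some $A_{Q,i}$ contains no sample point, and $\ell_n\le Cb_j$ on $S\cap5Q$. For each fixed $Q$ meeting $F$ and each $i$, apply Lemma \ref{l:empty} with
\[
A=A_{Q,i},\quad V=S\cap Q,\quad W=S\cap5Q,\quad b=Cb_j,\quad L=\lceil6\log b_j\rceil+1\le7\log b_j .
\]
By \eqref{eq:heavy}, $u\ge eL$. Hence $u\,L!/u^L\le L(L/u)^{L-1}\le Lb_j^{-6}$. Also $\nu(V)\le u/(\eta n)$. So the pair $(Q,i)$ contributes at most
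\[
CL^2b_j^{-2}\,n^{-1}\big(\Sigma_{n+L+1}(5Q)+\Sigma_{n+L}(5Q)\big).
\]
The integer $L$ depends only on $j$. By bounded overlap and Lemma \ref{l:insample}, level $j$ contributes at most $CL^3b_j^{-2}\mathcal B\le Cb_j^{-1}\mathcal B$. Summing with \eqref{eq:geom} yields $\E\int_Fq_n\,d\nu\le C\mathcal B$.

\emph{Step 4: conclusion.} Let $g$ attain the minimum in $\mathcal B$. Apply \eqref{eq:hardy} to $f_{D,\lambda}-g$. By \eqref{eq:cond} and Lemma \ref{l:insample},
\[
\E\|f_{D,\lambda}-f^*\|_\nu^2\le C\Big(\E\int_Fq_n\,d\nu+\|f^*-g\|_\nu^2+\lambda\|g\|_K^2+\lambda\,\E\|f_{D,\lambda}\|_K^2\Big)\le C\mathcal B .
\]
The only properties of the kernel that we used are its boundedness, the sampling property and \eqref{eq:r}. All three pass to closed subspaces of $\HK$, with the same sequence $(r_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
By Lemmas \ref{l:sampling}(a) and \ref{l:split}(b), Lemma \ref{l:oracle} applies to every $\lambda\ge\rho_n$. The first claim follows from \eqref{eq:direct} and Lemma \ref{l:spectrum}(a). It remains to account for the values $\lambda\ge1$ in \eqref{eq:formula}. As $\lambda\to\infty$, $\E\|f_{D,\lambda}\|_K^2\le\E Y^2/\lambda\to0$ uniformly over the class. So $\Rkrr_n\le R^2\phi(\mu_1)\le CR^2\phi(1)$, which covers these values.
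\end{proof}

\section{Proof of Theorem \ref{t:lower}}
\begin{lemma}\label{l:lower}
Under Assumption \ref{a:kernel}, every design satisfies
\begin{align}
\Rmin_n&\ge\tfrac14\sup_i\min\{R^2\phi(\mu_i),\sigma^2i/n\}\ge\tfrac18\inf_{\lambda>0}\{R^2\phi(\lambda)+\sigma^2N(\lambda)/n\},\label{eq:noise}\\
\Rmin_n&\ge cR^2(1-\nu(3Q))^n\phi(t(Q))\qquad\text{for all }Q\in\Q\text{ with }\nu(Q)>0.\label{eq:hole}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:noise} we may assume $\sigma>0$, and we use Assouad's argument with $N(0,\sigma^2)$ noise. Consider the targets $a\sum_{l\le i}\pm e_l$ with $a^2=\min\{R^2\phi(\mu_i)/i,\ \sigma^2/(4n)\}$. They satisfy Assumption \ref{a:source}. Two targets that differ in one sign give sample laws with Kullback--Leibler divergence $2na^2/\sigma^2\le1/2$, hence total variation at most $1/2$. Write $p_\pm$ for their densities. For any estimate $\hat a$ of that coefficient,
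\[
\tfrac12\int\big((\hat a-a)^2p_++(\hat a+a)^2p_-\big)\ge2a^2\int\frac{p_+p_-}{p_++p_-}\ge a^2\Big(\int\sqrt{p_+p_-}\Big)^2\ge a^2e^{-na^2/\sigma^2}.
\]
The middle step is Cauchy--Schwarz. The last step uses the Gaussian affinity $\E\exp(-a^2\sum_{l'\le n}e_l(X_{l'})^2/(2\sigma^2))$ and Jensen's inequality. The display is valid for every $a$, so we may enlarge $a^2$ to $\min\{R^2\phi(\mu_i)/i,\ \sigma^2/n\}$. Averaging over the signs and summing over the $i$ coefficients then gives $\Rmin_n\ge ia^2/e$, which implies the first inequality.

For the second, let $i$ be the first index with $R^2\phi(\mu_i)\le\sigma^2i/n$. Here $\mu_i=0$ beyond the rank of $T_\nu$, and $\phi(0)=0$. Letting $\lambda\downarrow\mu_i$ bounds the infimum by $R^2\phi(\mu_i)+\sigma^2(i-1)/n$. This is the sum of the minima with indices $i$ and $i-1$.

For \eqref{eq:hole}, Lemma \ref{l:osc} gives $t(Q)\|\chi_Q\|_K^2\le C\nu(Q)\le C\|\chi_Q\|_\nu^2$. By \eqref{eq:inverse} with $\lambda=t(Q)$, the function $f=R\chi_Q/\|\chi_Q\|_\phi$ has $\|f\|_\nu^2\ge cR^2\phi(t(Q))$. When the sample misses $3Q$, the targets $f$ and $-f$ produce the same noiseless data. The average of the two losses is then at least $\|f\|_\nu^2$.
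\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Since $(1-1/n)^n\ge1/4$, \eqref{eq:hole} gives $\Rmin_n\ge cR^2\phi(\rho_n)$. By \eqref{eq:noise}, Lemma \ref{l:spectrum}(c) and $\phi(c\lambda)\ge c\phi(\lambda)$ for $c\le1$,
\[
\Rmin_n\ge c\inf_{\lambda>0}\{R^2\phi(\lambda)+\sigma^2M(\lambda)/n\}.
\]
Replacing $\lambda$ by $\max(\lambda,\rho_n)$ shows that $\mathcal E_n$ is at most this infimum plus $R^2\phi(\rho_n)$.
\end{proof}

\section{Relaxing Diffuseness}
\begin{proof}[Proof of Corollary \ref{c:bounded}]
Put $w_j=2^{-jd}r_j\asymp w(2^j)$, and let $j$ be the last level with $2^{jd}/n\le\phi(w_j)$. Both sides are comparable to the stated minimum. Also $2^{jd}\ge n^c$ for large $n$, because $\phi(t)\ge\phi(1)t$ for $t\le1$. Lemma \ref{l:spectrum}(b,d) gives $N(cw_j)\ge c2^{jd}$, and the lower bound follows from \eqref{eq:noise}.

For the upper bound we argue as in \cite{FS}. Take $\lambda=w_j$, so that $\mathcal N(\lambda)\le C2^{jd}$. Let $C_\nu=\E K_X\otimes K_X$, with empirical version $C_D$. For $\nu$-almost every $x$,
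\[
\|(C_\nu+\lambda)^{-1/2}K_x\|_K^2=\sum_i\frac{\mu_ie_i(x)^2}{\mu_i+\lambda}\le U:=\frac C{\phi(\lambda)}\le Cn2^{-jd}.
\]
When $n\ge CU$, the operator Bernstein inequality \cite{Min} gives
\[
\mathbb P\Big(\big\|(C_\nu+\lambda)^{-1/2}(C_D-C_\nu)(C_\nu+\lambda)^{-1/2}\big\|>\tfrac12\Big)\le14\,\mathcal N(\lambda)e^{-cn/U}.
\]
Outside this event, $\ell_n\le2U/n\le1$ almost everywhere. By \eqref{eq:loo} and Lemma \ref{l:insample}, that case contributes $C\mathcal B\le C2^{jd}/n$ to the risk. On the event itself, $q_n\le C/\lambda$ almost everywhere, because $f^*$ is bounded. This contributes at most $C\lambda^{-1}2^{jd}\exp(-c2^{jd})=o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
Since $t(\X)=1$, Lemma \ref{l:spectrum}(b) gives $\mu_1\ge c$. So both $\Rmin_n$ and $\mathcal G(n/40)$ are at least $c/n$.

Let $u=2n/\beta$. For each $Q$ of positive mass,
\[
\phi\big(e^{-u\nu(3Q)}t(Q)\big)\le A_\phi e^{-2n\nu(3Q)}\phi(t(Q)).
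\]
If $\nu(3Q)\le1/2$, this is at most $C\Rmin_n$ by \eqref{eq:hole}. Otherwise it is at most $Ce^{-n}\le C\Rmin_n$. Hence $\phi(\Psi(u))\le C\Rmin_n$. Together with \eqref{eq:noise}, this gives $\mathcal G(u)\le C\Rmin_n$.

(a) Let $\lambda\ge\Psi(n/40)$. By Lemma \ref{l:sampling}(b), Lemma \ref{l:oracle} applies. Use it for the range of $\Pi_\lambda$, whose effective dimension is at most $N(\lambda)$. With \eqref{eq:direct} we get $\Rmin_n\le C(\phi(\lambda)+N(\lambda)/n)$.

For ordinary KRR, replace $\lambda$ by $\max(\lambda,n^{-1/\beta})$. This raises $\phi(\lambda)+N(\lambda)/n$ by at most $C/n$. Let $c\le1$ be the constant in Lemma \ref{l:spectrum}(b). Only $O(\log n)$ levels now contain cubes with $t(Q)>\lambda/c$. Lemma \ref{l:spectrum}(a,b) therefore gives
\begin{equation}\label{eq:log}
\mathcal N(\lambda)\le c^{-1}\mathcal N(\lambda/c)\le C(1+M(\lambda/c))\le C(1+N(\lambda))\log n .
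\end{equation}
Lemma \ref{l:oracle} finishes the proof of (a).

(b) Fix $m'\in(d/2,3/2)$ and put $\theta=(2m'-d)/(3-d)<1$. Since $\HK$ embeds in $H^{m'}(\R^d)$, Lemma \ref{l:sampling}(b) gives the sampling property with $r_j^\theta$ in place of $r_j$. The proof of Lemma \ref{l:oracle} applies to this sequence, and the corresponding function $\Psi$ is at most $\Psi^\theta$. Take $\lambda\ge\max(\Psi(n/40),n^{-1/\beta})$ as in (a), and run KRR with $\lambda'=\max(\lambda,\lambda^\theta)$. Then $\phi(\lambda')\le n^{(1-\theta)/\beta}\phi(\lambda)$ and $\mathcal N(\lambda')\le\mathcal N(\lambda)$. Use \eqref{eq:log} and take $\theta$ close to $1$.

The last assertion holds because $\mathcal G$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fail}]
We use three parallel hyperplanes. Two close and heavy ones reveal a normal derivative, which predicts the target on a third that the sample misses. KRR makes this prediction only when $\lambda$ is too small for the rest of the design. Constants in this proof may depend on $K$ and $\beta$.

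\emph{The design.} Write $x=(x',y)\in\R^{d-1}\times\R$ and $f_y=f(\cdot,y)$. Let $|\cdot|_2$ be the norm of $L^2([0,1)^{d-1})$, or the absolute value if $d=1$. Fix $0<\theta<\min(1,m-3/2)$. The embeddings $H^m(\R^d)\subset H^m(\R;L^2)\subset C^{1,\theta}(\R;L^2)$ give, for $g\in\HK$ and $0<a<h\le1$,
\begin{equation}\label{eq:taylor}
|g_h-g_0|_2\le Ch\|g\|_K,\qquad\big|g_h-g_0-\tfrac ha(g_a-g_0)\big|_2\le Ch^{1+\theta}\|g\|_K .
\end{equation}
Put $\zeta=1/(\beta+p)-1>0$, $p'=(d-1)/(2m-1)<p$ and $s'=\beta/(\beta+p')>s$. Fix $\varepsilon$ with $0<3\varepsilon<\min\{s'-s,\ \theta\beta\zeta/2,\ s\}$. To an integer $n$ associate
\[
\lambda_*=n^{-1-\zeta},\quad B=n^\varepsilon,\quad h=n^{-\zeta/4},\quad a=\sqrt{\lambda_*}/B,\quad v=B\lambda_*/h^2 .
\]
Then $a<h$, $\lambda_*^\beta=n^{-s}$, $vh^2/a^2=B^3$ and $nv\to0$.

Let $\pi$ be the uniform law on $[0,1)^{d-1}\times[\frac12,1)$, and $\pi_y$ the uniform law on $[0,1)^{d-1}\times\{y\}$. Given integers $n_l$ with associated parameters $a_l,h_l,v_l$, let $\nu$ be the normalization of
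\[
\pi+\pi_0+\sum_{l\ge1}\Big(\frac{\pi_{a_l}}{\log n_l}+v_l\pi_{h_l}\Big).
\]
We call the $l$th summand stage $l$. Choose the $n_l$ to grow so fast that the following hold:
\begin{itemize}
\item the total weight is at most $3$, $h_1<1/2$, and $h_{l+1}\le a_l/2$ for all $l$;
\item $a_{l-1}$ and all the weights before stage $l$ are at least $1/\log n_l$;
\item the stages after $l$ have total weight at most $n_l^{-1/\beta}$.
\end{itemize}
From now on $n=n_l$ with $l\to\infty$, and we drop the index $l$ from the parameters.

\emph{The minimax upper bound.} By \eqref{eq:direct}, if a seminorm $[\cdot]$ satisfies $[f]^2\le U\|f\|_\nu^2$ on $L^2(\nu)$ and $[g]^2\le U\lambda\|g\|_K^2$ on $\HK$, then
\begin{equation}\label{eq:interp}
[f^*]^2\le2U\lambda^\beta .
\end{equation}
We use $n'=\lceil n/\log n\rceil$ observations. The components of $\nu$ live on disjoint sets, and we estimate $f^*$ on each.

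Let $\pi'$ be $\pi$, $\pi_0$, $\pi_a$ or a component of an earlier stage. It has dimension $d'\in\{d,d-1\}$ and mass $u\ge c/\log n$ under $\nu$. Let $(\varphi_i)$ be an $L^2(\pi')$-orthonormal basis of the piecewise polynomials on $\Q_j$, extended by zero off this component. Then $\sum_i\varphi_i^2\le C2^{jd'}$. Estimate each coefficient of $f^*$ by the sample mean of $Y\varphi_i(X)/u$. These estimates are unbiased, and their variances sum to at most $C2^{jd'}/(n'u^2)$.

By Lemma \ref{l:osc}, the squared $L^2(\pi')$ distance of $g\in\HK$ from the span is at most $C2^{-jd'}r_j\|g\|_K^2$. Applying \eqref{eq:interp} to this distance, we find that the expected squared error in $L^2(\pi')$ is at most
\[
C(\log n)^3\big(2^{-j\beta(2m-d+d')}+2^{jd'}/n\big).
\]
For a suitable $j$ this is $n^{-s+o(1)}$ when $d'=d$, and $n^{-s'+o(1)}$ when $d'=d-1$.

On the hyperplane $y=h$ use $\hat f_h=\hat f_0+\frac ha(\hat f_a-\hat f_0)$. Define $[f]^2=v\,|f_h-f_0-\frac ha(f_a-f_0)|_2^2$. By \eqref{eq:taylor}, we may apply \eqref{eq:interp} with $U=CB^3\log n$ and $\lambda=\lambda_*h^{2\theta}$. Hence
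\[
v\,\E|\hat f_h-f^*_h|_2^2\le B^3n^{-s'+o(1)}+CB^3(\log n)\,n^{-s-\theta\beta\zeta/2}=o(n^{-s}).
\]
On the later stages use the estimate zero. Their mass is at most $n^{-1/\beta}$, so by \eqref{eq:interp} they contribute at most $C/n$. Altogether $\Rmin_{n'}\le n^{-s+o(1)}$.

\emph{KRR with $\lambda\ge\lambda_*/B$.} Let $f(x',y)=y\,\xi_1(x')\,\xi_2(y/a_{l-1})$. Here $\xi_1$ and $\xi_2$ are fixed smooth functions of compact support, $\xi_1=1$ on $[0,1]^{d-1}$, and $\xi_2$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Then $\|f\|_K\le n^{o(1)}$, $f_0=0$ and $f_h=h$ on the unit cube. Off the hyperplane $y=h$ we have $|f|\le a$ almost everywhere. So $\|f\|_\nu^2\le2B\lambda_*$, and \eqref{eq:inverse} gives $\|f\|_\phi^2\le n^{o(1)}(B\lambda_*)^{1-\beta}$.

Let $g$ be the KRR fit to noiseless observations of $f$. With probability at least $1-nv\ge1/2$, no sample point has $y=h$. Comparison with the zero function then gives $\lambda\|g\|_K^2\le a^2$, so $\|g\|_K^2\le1/B$. By \eqref{eq:taylor}, $|g_h-g_0|_2\le h/2$ for large $n$. Therefore
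\[
\|f-g\|_\nu^2\ge\tfrac v3\big(|f_h-g_h|_2^2+|f_0-g_0|_2^2\big)\ge cvh^2=cB\lambda_* .
\]
By linearity, the risk at the target $f/\|f\|_\phi$ is at least $n^{-o(1)}(B\lambda_*)^\beta=n^{-s+\beta\varepsilon-o(1)}$.

\emph{KRR with $\lambda<\lambda_*/B$.} Let $\Lambda:\R^n\to L^2(\nu)$ be the linear map from responses to the fit. For $f^*=0$ and standard Gaussian noise, the risk is $\E\|\Lambda\|_{\mathrm{HS}}^2$. Let $C_3$ be a large constant, and let $j$ be the last level with $2^{-2mj}\ge C_3\lambda_*/B$. Then $2^{jd}\asymp n^{1-s+p\varepsilon}=o(n)$. Choose at least $c2^{jd}$ cubes $Q\in\Q_j$ whose triples are disjoint and lie in the support of $\pi$. The vectors $z_Q=(\chi_Q(X_i))_{i\le n}$ are orthogonal.

Fix one such $Q$. By Chebyshev's inequality, with probability at least $1/2$ the cube $Q$ contains at least $cn2^{-jd}$ sample points and $|z_Q|^2\le Cn2^{-jd}$. Assume this, and put $g=\Lambda z_Q$. Comparison with $\chi_Q$ in \eqref{eq:krr} gives
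\[
\|g\|_K^2\le\|\chi_Q\|_K^2\le C/r_j,\qquad\frac1n\sum_{i\le n}(g-\chi_Q)(X_i)^2\le C\lambda/r_j\le C2^{-jd}/C_3 .
\]
For large $C_3$ it follows that $g(x)\ge1/2$ at some $x\in Q$. Let $P\in\Q_{j+i}$ contain $x$. Equivalence of norms on polynomials and Lemma \ref{l:osc} give
\[
\tfrac12\le\sup_P|g|\le C2^{(j+i)d/2}\|g\|_\nu+C\omega_P(g)\le C2^{(j+i)d/2}\|g\|_\nu+C2^{-i(m-d/2)}.
\]
Taking $i$ to be a large constant, we get $\|g\|_\nu^2\ge c2^{-jd}$. Thus $\|\Lambda z_Q\|_\nu^2/|z_Q|^2\ge c/n$. Summing over $Q$ gives $\E\|\Lambda\|_{\mathrm{HS}}^2\ge c2^{jd}/n\ge cn^{-s+p\varepsilon}$.

The theorem follows with any $\delta<\varepsilon\min(\beta,p)$.
\end{proof}

\section{Auxiliary Results}\label{s:aux}
Assumption \ref{a:kernel} is in force. For Sobolev spaces the first lemma is part of the classical theory of oscillations and atoms \cite{Tri}. We include a proof for general profiles.

\begin{lemma}\label{l:osc}
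For $f\in\HK$ and finitely supported coefficients $(c_Q)$,
\[
\sum_{Q\in\Q}\frac{\omega_Q(f)^2}{r(Q)}\le C\|f\|_K^2,\qquad\Big\|\sum_Qc_Q\chi_Q\Big\|_K^2\le C\sum_Q\frac{c_Q^2}{r(Q)} .
\]
Consequently $\operatorname{cap}(Q)\asymp1/r(Q)$.
\end{lemma}
\begin{proof}
Write $f=\sum_{i\ge0}f_i$, where $f_0$ carries the frequencies $|\xi|\le1$ and $f_i$ carries $2^{i-1}<|\xi|\le2^i$. Put $\alpha_i=\|f_i\|_{L^2(\R^d)}/\sqrt{w(2^i)}$, so that $\|f\|_K^2\asymp\sum_i\alpha_i^2$.

If $g$ has frequencies $|\xi|\le2^i$, then
\[
\sum_{Q\in\Q_j}\sup_{11Q}|g|^2\le C2^{d\max(i,j)}\|g\|_{L^2}^2 .
\]
To see this, tile $\R^d$ by cubes of side $2^{-\max(i,j)}$, apply the rescaled Sobolev inequality on each tile, and use $\|\partial^\gamma g\|_{L^2}\le2^{i|\gamma|}\|g\|_{L^2}$. Each tile meets boundedly many of the sets $11Q$.

Apply this bound to $f_i$ when $i>j$. When $i\le j$, apply it to the derivatives of $f_i$ of order $k+1$ and use Taylor's theorem. Since $r_j\asymp2^{jd}w(2^j)$, we obtain
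\[
\Big(\sum_{Q\in\Q_j}\frac{\omega_Q(f)^2}{r_j}\Big)^{1/2}\le C\sum_{i\le j}2^{-(j-i)(k+1-\bar m)}\alpha_i+C\sum_{i>j}2^{-(i-j)(m-d/2)}\alpha_i .
\]
Both $k+1-\bar m$ and $m-d/2$ are positive, so Young's inequality proves the first claim.

Now let $f=\sum_Qc_Q\chi_Q$ and $\gamma_j^2=\sum_{Q\in\Q_j}c_Q^2/r_j$. By bounded overlap, the part of $f$ coming from level $j$ has $L^2$ norm at most $C\sqrt{w(2^j)}\,\gamma_j$. Its derivatives of order $k+1$ obey the same bound multiplied by $2^{j(k+1)}$. Hence
\[
\alpha_i\le C\sum_{j\ge i}2^{-(j-i)m}\gamma_j+C\sum_{j<i}2^{-(i-j)(k+1-\bar m)}\gamma_j ,
\]
and Young's inequality proves the second claim.

The second claim bounds $\operatorname{cap}(Q)$ from above. The first bounds it from below, since a function equal to $1$ on $Q$ and to $0$ outside $3Q$ has $\omega_Q\ge c$.
\end{proof}

\begin{lemma}\label{l:split}
Let $\nu$ be diffuse.
\begin{enumerate}
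\item[(a)] There are constants $i_0$ and $c_1\in(0,1)$ with the following property. Every $Q\in\Q_j$ of positive mass admits $P_1,P_2\in\Q_{j+i_0}$, with centres at least $10h(P_1)$ apart, such that $3P_a\subset3Q$ and $t(P_a)\ge c_1t(Q)$ for $a=1,2$.
\item[(b)] $0<\Psi(\eta n/40)\le C\rho_n$ for all $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Q'$ be the heaviest grandchild of $Q$, so that $5Q'\subset2Q$. Let $P_1$ be the heaviest cube of $\Q_{j+i_0}$ in $5Q'$, with centre $z$. By the diameter condition, some coordinate function $x_l-z_l$ has supremum norm at least $\eta h(Q')/2$ on $S\cap5Q'$. Apply Assumption \ref{a:diffuse} to it. We find that mass at least $\eta\,\nu(Q')$ lies in $5Q'$ at distance at least $\eta^2h(Q')/2$ from $z$. Let $P_2\in\Q_{j+i_0}$ carry the largest share of this mass. For a large constant $i_0$ the geometric requirements hold. Both cubes have mass at least $c\,\nu(Q)$, and \eqref{eq:r} gives the bound on $t(P_a)$.

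(b) The triples $3P_1$ and $3P_2$ are disjoint, so one of them has mass at most $\nu(3Q)/2$. After $\lceil\log_2(1+n\nu(3Q))\rceil$ such steps we reach a cube whose triple has mass at most $1/n$. Hence $t(Q)\le C(1+n\nu(3Q))^C\rho_n$. Multiply by $e^{-\eta n\nu(3Q)/40}$ and take the supremum.
\end{proof}

\begin{lemma}\label{l:spectrum}
Let $M_j(\lambda)=\#\{Q\in\Q_j:t(Q)>\lambda\}$.
\begin{enumerate}
\item[(a)] For every design and $0<\lambda<1$, $\mathcal N(\lambda)\le CM(\lambda)$.
\item[(b)] For every design, every $j$ and $\lambda>0$, $N(c\lambda)\ge3^{-d}M_j(\lambda)$.
\item[(c)] If $\nu$ is diffuse, then $N(c\lambda)\ge cM(\lambda)$ for all $\lambda>0$.
\item[(d)] Put $w_j=2^{-jd}r_j$. Then $M(w_j)\le C2^{jd}$. If $\nu$ is absolutely continuous, there is $c_\nu>0$ such that $M_j(c_\nu w_j)\ge c_\nu2^{jd}$ for all large $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maximal cubes with $t(Q)\le\lambda$ form a partition $\mathcal P$ of $\X$ with $|\mathcal P|\le2^dM(\lambda)$. The squared $L^2(\nu)$ distance of $f\in\HK$ from the piecewise polynomials on $\mathcal P$ is at most
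\[
\sum_{Q\in\mathcal P}\nu(Q)\,\omega_Q(f)^2\le C_*\lambda\|f\|_K^2,
\]
by Lemma \ref{l:osc}. The min--max principle gives $N(C_*\lambda)\le CM(\lambda)$.

For $Q\in\mathcal P$, the ratios of its descendants $i$ levels down sum to at most $C2^{-i(2m-d)}\lambda$. So for $T\ge1$,
\[
M(\lambda/T)\le M(\lambda)+|\mathcal P|\sum_{i\ge0}\min\{2^{id},CT2^{-i(2m-d)}\}\le CT^{d/(2m)}M(\lambda).
\]
Since $d<2m$, we get $\mathcal N(\lambda)\le C\sum_{l\ge0}2^{-l}N(C_*2^{-l}\lambda)\le CM(\lambda)$.

(b) Suppose that the cubes of a family $\mathcal C$ have disjoint triples and ratios above $\lambda$. By Lemma \ref{l:osc}, every nontrivial combination $f=\sum_{Q\in\mathcal C}c_Q\chi_Q$ satisfies
\[
\|f\|_\nu^2\ge\sum_Qc_Q^2\,\nu(Q)>\lambda\sum_Qc_Q^2/r(Q)\ge c\lambda\|f\|_K^2 .
\]
Hence $N(c\lambda)\ge|\mathcal C|$. Now split $\Q_j$ into $3^d$ classes, each with disjoint triples.

(c) Go through the finitely many cubes with $t(P)>c_1\lambda$ from smallest to largest. Keep a cube if its triple misses the triples of those already kept. Let $Z$ be the set of centres of the kept cubes. By the proof of (b), it suffices to show that $M(\lambda)\le C|Z|$.

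The centre of any $P$ with $t(P)>c_1\lambda$ is within $3h(P)$ of $Z$. Let $t(Q)>\lambda$, and put $h_Q=2^{-i_0}h(Q)$. By Lemma \ref{l:split}(a), there are $z,z'\in Z$ within $Ch(Q)$ of $Q$ and at least $4h_Q$ apart.

Order $Z$ by the farthest-point rule \cite{Gon}: each $z_i$ maximizes the distance $\delta_i$ to its predecessors, and $\delta_1=\infty$. Every point of $Z$ is within $h_Q$ of the set $\{z_i:\delta_i>h_Q\}$. So $z$ and $z'$ are within $h_Q$ of two distinct members $z_a,z_b$ of this set, labelled so that $a<b$. Then $h_Q<\delta_b\le\operatorname{dist}(z_a,z_b)\le Ch(Q)$. Assign $Q$ to $z_b$. A cube assigned to $z_b$ has side comparable to $\delta_b$ and lies within $C\delta_b$ of $z_b$. So each point receives boundedly many cubes.

(d) The levels up to $j$ contain at most $2\cdot2^{jd}$ cubes. For $i>j$, $M_i(w_j)\le r_i/w_j=2^{jd}r_i/r_j$, and these terms sum to at most $C2^{jd}$ by \eqref{eq:r}. If $\nu$ has a density, its dyadic averages converge to it almost everywhere. For some $c_\nu>0$ and all large $j$, they therefore exceed $c_\nu$ on a set of volume at least $c_\nu$. This is the second claim.
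\end{proof}

\end{document}
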